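# AN ELEMENTARY PROOF OF THE CHARACTERIZATION OF PERFECT M-GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Simone and Mannino proved that an M-graph is perfect exactly when it has no odd hole and no anti-hole on seven vertices. Their proof relies on Tucker's theorem on $K_4$-free graphs. We give a short, self-contained proof that uses neither that theorem nor the Strong Perfect Graph Theorem. A count of colors reduces the problem to clique number three, and this case is settled by examining a longest path in the underlying directed graph.

## 1. Introduction

All graphs are finite. As usual, $\omega(G)$ and $\alpha(G)$ are the maximum sizes of a clique and of a stable set in $G$. A graph is *perfect* if each induced subgraph $F$ has a proper coloring with $\omega(F)$ colors. It is *minimal imperfect* if it is not perfect while every proper induced subgraph is. An *odd hole* is an induced cycle of odd length at least five, and $\overline{C_7}$ is the complement of the cycle on seven vertices.

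Let $D$ be a directed graph without loops or multiple arcs; opposite arcs $(x,y)$ and $(y,x)$ are allowed. Write $t(a)$ and $h(a)$ for the tail and the head of an arc $a$. The *M-graph* of $D$ has the arcs of $D$ as its vertices, two of them being adjacent when they have the same head or when the head of one is the tail of the other. Deleting arcs shows that induced subgraphs of M-graphs are M-graphs.

These graphs come from the simple plant location problem, which reduces to finding a stable set of maximum weight in an M-graph. When that graph is perfect, a linear program of polynomial size solves the instance [4]. Further work on this connection is in [1], and the recognition and coloring of M-graphs are studied in [2].

De Simone and Mannino [4, Theorem 2] showed that odd holes and $\overline{C_7}$ are the only obstructions to the perfection of an M-graph. For clique number at most three they invoke Tucker's theorem [8], that is, the Strong Perfect Graph Theorem for all $K_4$-free graphs. For larger clique number they use a lemma on common neighbors of cliques, derived from Padberg's properties of minimal imperfect graphs [7]. They also show that M-graphs have no longer odd anti-holes, so their result now follows from the full Strong Perfect Graph Theorem [3] as well. We know of no earlier proof that avoids both [3] and [8].

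In this paper we give such a proof. Its only general tool is one property from [7], whose short proof we include. Neither the lemma on common neighbors nor the exclusion of long anti-holes is needed. Section 2 contains two observations on M-graphs, and Section 3 contains the proof of the theorem.

## 2. Cliques and holes of M-graphs

In this section $G$ is the M-graph of $D$. Paths and cycles of $D$ are always directed and have no repeated nodes; the length $|P|$ of a path $P$ is its number of arcs. We write $d^-(y)$ and $d^+(y)$ for the numbers of arcs entering and leaving a node $y$.

The arcs entering $y$, together with one arc leaving $y$ if there is any, form a clique of $G$. Call such a clique *centered at $y$*. The following description goes back to [4, Section 4].

**Lemma 1.** *If $\omega(G)\ge 3$, then every maximum clique $K$ of $G$ is centered at a node or is the arc set of a directed triangle.*

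**Proof.** Suppose that two arcs of $K$ have the same head $y$. Their tails differ, so an arc adjacent to both must enter or leave $y$. Two arcs leaving $y$ are nonadjacent. Hence $K$, being maximum, is centered at $y$.

Otherwise, for each $b\in K$ at most one $a\in K$ has $h(a)=t(b)$, and every pair in $K$ arises in this way. Thus $\binom{|K|}{2}\le |K|$. It follows that $|K|=3$ and that the three arcs follow one another cyclically. ∎

The holes used next are special cases of those described by Baïou and Barahona (see [2, Lemma 6]). We combine them with the standard device of splitting an odd cycle along its only chord.

**Lemma 2.** *Suppose that $G$ has no odd hole.*

(i) *Every odd cycle of $D$ is a directed triangle.*

(ii) *Let $P$ and $Q$ be distinct paths from $y$ to $z$ that share only their ends and whose lengths have the same parity. Then every in-neighbor $w\ne z$ of $y$ is the third node of $P$ or of $Q$, counting $y$ as the first.*

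**Proof.** The arcs of a cycle of $D$ of length at least four induce a chordless cycle of $G$. This gives (i).

For (ii), the number $\ell=|P|+|Q|$ is even, and $\ell\ge4$ because $D$ has no multiple arcs. The arc $f=(w,y)$, the arcs of $P$ in order, and the arcs of $Q$ in reverse order form a cycle $C$ of $G$, of odd length $\ell+1\ge5$. A chord of $C$ can only join $f$ to an arc $g$ of $P$ or $Q$ with $h(g)=w$. Since $w\neq z$, there is at most one such $g$.

As $C$ is not an odd hole, it has exactly one chord $fg$. Say that $g$ is the $k$-th arc of $P$, where $2\le k<|P|$. The chord splits $C$ into two chordless cycles, of lengths $k+1$ and $\ell-k+2\ge4$. One of them is odd, and so is a triangle. Hence $k=2$. ∎

## 3. When an M-graph has no odd hole

We first recall the property of minimal imperfect graphs that we need. It is a consequence of the work of Lovász [6] and Padberg [7], and the argument below is Gasparian's [5].

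**Lemma 3.** *Let $G$ be minimal imperfect, let $u$ be a vertex, and color $G-u$ properly with $\omega=\omega(G)$ colors. Then each color is absent from exactly one maximum clique containing $u$. In particular, $u$ lies in exactly $\omega$ maximum cliques.*

**Proof.** Let $G$ have $n$ vertices, and let $S_0$ be a stable set of size $\alpha=\alpha(G)$. For each $v\in S_0$ choose any $\omega$-coloring of $G-v$, and list all the resulting color classes as $S_1,\dots,S_{\alpha\omega}$. A maximum clique $K$ meets every class of $G-v$ if $v\notin K$, and all but one if $v\in K$. Since $|K\cap S_0|\le1$, it misses exactly one of $S_0,\dots,S_{\alpha\omega}$. Conversely, each $S_i$ is missed by some maximum clique $K_i$; otherwise $G-S_i$ could be colored with $\omega-1$ colors, and $G$ with $\omega$.

Let $X$ and $Y$ be the matrices whose rows are the incidence vectors of the $S_i$ and of the $K_i$. Then $XY^T$ has zeros on the diagonal and ones elsewhere, so it is nonsingular and $X$ has rank $\alpha\omega+1$. A coloring of $G-v$ shows that $n\le\alpha\omega+1$. Thus $n=\alpha\omega+1$ and $X$ is invertible. Consequently a maximum clique is determined by the set $S_i$ that it misses.

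The maximum cliques containing $v\in S_0$ are those that miss a class of $G-v$, so the lemma holds when $u\in S_0$. We can always arrange this: for $v\ne u$, every class of an $\omega$-coloring of $G-v$ has size $\alpha$, and one of them contains $u$. ∎

We can now prove the theorem of De Simone and Mannino.

**Theorem 1.** *An M-graph is perfect if and only if it has neither an odd hole nor an induced $\overline{C_7}$.*

**Proof.** Odd holes and $\overline{C_7}$ are imperfect. For the converse, it suffices to find an induced $\overline{C_7}$ in every minimal imperfect M-graph $G$ without odd holes. Let $G$ be the M-graph of $D$, where $D$ has no isolated nodes. Since $G$ is not bipartite and has no odd hole, $\omega=\omega(G)\ge3$.

*Counting the cliques through an arc.* Let $e=(x,y)$ be any arc, and color $G-e$ with $\omega$ colors. Among the maximum cliques containing $e$, at most one is centered at $x$. Those centered at $y$ all contain the other arcs entering $y$, which carry at least $\omega-2$ colors. By Lemma 3, there are therefore at most two of them. But $e$ lies in $\omega$ maximum cliques, and if $\omega\ge4$ these are all centered at $x$ or $y$, by Lemma 1. Hence $\omega=3$.

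If $d^-(y)\ge3$, then no arc leaves $y$, and $e$ lies in at most two triangles of $G$, a contradiction. So all in-degrees are at most two. Let $\tau(e)$ be the number of directed triangles containing $e$. Sorting the three triangles of $G$ through $e$ by their type gives

$$[\,d^-(x)=2\,]\;+\;[\,d^-(y)=2\,]\,d^+(y)\;+\;\tau(e)\;=\;3, \tag{1}$$

where a bracket is 1 if its condition holds and 0 otherwise. We have seen that the second term is at most two, and clearly $\tau(e)\le d^-(x)$. Therefore

$$d^-(x)\le1\quad\Longrightarrow\quad d^-(x)=\tau(e)=1\ \text{ and }\ d^-(y)=2. \tag{2}$$

In particular, every node has in-degree one or two. Call a node *thin* if its in-degree is one. We establish three properties of thin nodes.

(a) *Let $s$ be thin, with in-neighbor $r$. Then $r$ has two in-neighbors $p$ and $q$. These are precisely the out-neighbors of $s$, and neither is thin. Moreover, $(r,s)$ is the only arc leaving $r$.*

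By (1), $\tau((r,s))\ge2$. So $r$ has two in-neighbors $p,q$, and both are out-neighbors of $s$. By (2), every arc leaving $s$ lies in a directed triangle, hence ends at $p$ or $q$, and its head is not thin. Finally, (1) for the arc $(p,r)$, which lies in a directed triangle, gives $d^+(r)=1$.

(b) *Every directed triangle contains a thin node.*

Otherwise (1) shows that its three nodes have out-degree one. Let $y$ be one of them, and let $f$ be the arc entering $y$ that is not in the triangle. By (1), $f$ lies in a directed triangle. But the given triangle is the only cycle through $y$, since its nodes have out-degree one. This is a contradiction.

(c) *Some cycle of $D$ of length at least four contains a thin node.*

Take a longest path $x_0x_1\cdots x_k$ in $D$. Every in-neighbor of $x_0$ lies on it. Let $x_j$ be the last one, and let $Z$ be the cycle $x_0x_1\cdots x_jx_0$.

Suppose that $Z$ has no thin node. By (b), no directed triangle has all its nodes on $Z$. The node $x_0$ has a second in-neighbor $x_i$, with $0<i<j$. By Lemma 2(i), the cycles $x_0\cdots x_ix_0$ and $Z$ are even, so $i$ and $j$ are odd. Thus the paths $x_ix_0$ and $x_ix_{i+1}\cdots x_jx_0$ both have odd length. Since $x_i$ is not thin, it has an in-neighbor $w\ne x_0$. By Lemma 2(ii), the nodes $x_i,x_{i+1},w$ lie on $Z$ and form a directed triangle, a contradiction.

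So $Z$ contains a thin node $s$. With the notation of (a), we may assume that $r,s,p$ are consecutive on $Z$. Suppose that these are all the nodes of $Z$. By (a), both $r$ and $p$ have an in-neighbor outside $Z$, so $x_0=s$. The longest path then begins with $s\,p\,r$, and it must stop there because $(r,s)$ is the only arc leaving $r$. But $p\,r\,s\,q$ is a longer path. This proves (c).

*Finding the anti-hole.* By (a) and (c), there is a cycle made of the path $q\,r\,s\,p$ and a path $R$ from $p$ to $q$, where $s$ is thin and $p,q,r$ are as in (a). By Lemma 2(i), $|R|$ is odd. Let $w$ be the in-neighbor of $p$ other than $s$. We claim that $w=q$.

Suppose not. Lemma 2(ii), applied to $R$ and $p\,r\,s\,q$, shows that $R$ begins with $p\,m\,w$ for some node $m$. Now consider two paths from $w$ to $r$: the path $w\,p\,r$, and the path that follows $R$ to $q$ and then takes $(q,r)$. They share only their ends, and their lengths $2$ and $|R|-1$ are even. The in-neighbor $m$ of $w$ lies on neither, contrary to Lemma 2(ii).

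Hence $(q,p)$ is an arc. The same argument, with $p$ and $q$ exchanged and with this arc in place of $R$, shows that $(p,q)$ is an arc. Among the seven arcs

$$(q,p),\quad (r,s),\quad (p,q),\quad (p,r),\quad (s,q),\quad (s,p),\quad (q,r),$$

two are nonadjacent in $G$ exactly when they are cyclically consecutive in the list. So they induce $\overline{C_7}$. ∎
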